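# TRACT: Private Synthetic Data for the Marginals of Any Small Probabilistic Circuit, in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical mechanisms for differentially private synthetic data fit a small tractable model, such as a junction tree or a mixture of product distributions, in the hope that one describes the data. We show that the existence of such a model is enough to escape the exponential cost of worst-case methods.

Suppose $N$ records with $d$ discrete attributes are drawn independently from a distribution within total variation $\eta$ of a probabilistic circuit (a smooth, decomposable sum-product network) with $S$ gates. Our $\epsilon$-differentially private mechanism, TRACT, is told $S$ and nothing else about the circuit. Its expected maximum total variation error over all $k$-way marginals is at most $18k^2\eta+\alpha$. For fixed $k$, $\alpha$ and attribute cardinality, it needs $N=\mathrm{poly}(S)/\epsilon$ records and time $S^{O(\log^2 d)}\,\mathrm{poly}(N)$. The result is theoretical, and the polynomial is large.

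## 1 Introduction

Synthetic data is an attractive form of private release because its recipients can analyze it with ordinary tools. The usual requirement is that it preserve the low-order marginals of the sensitive data. Theory and practice disagree about how hard this is. Ullman and Vadhan [5] showed that if one-way functions exist, no polynomial-time private mechanism preserves even the 2-way marginals of every dataset. Yet AIM, the mechanism of McKenna, Mullins, Sheldon and Miklau [1], works well on real data.

AIM and its competitors share a premise: real data is described well by a small model whose marginals are easy to compute. AIM grows a junction tree under a size limit, while RAP [3] and GEM [4] fit mixtures of product distributions. These searches are heuristic. AIM can report afterwards how large its error may be, but it is not known to find a good model whenever one exists. This leaves a basic question. *If some small tractable model fits the data, can a private mechanism exploit that fact without being told which model it is?*

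We answer yes, in quasi-polynomial time, for all probabilistic circuits [7, 8]. This class contains the models just mentioned, along with hidden Markov models, latent trees, and mixtures of polynomially many such models with different structures. Two obstacles stand in the way. First, fitting the circuit is at least as hard as learning noisy parities [17]. Second, there may be no single decomposition of the attributes to discover, since different subpopulations can have incompatible independence structures.

TRACT never identifies the circuit. It lists quasi-polynomially many simple reweightings of the data, and every subpopulation that is not too rare has nearly the marginals of one of them. A linear system then describes all consistent ways to assemble a record by repeatedly choosing a reweighting and splitting the attributes into nearly independent groups. Every solution generates accurate data, and a small circuit guarantees that a solution exists. Finally, the maximum-entropy solution is so stable that disjoint batches of records usually generate *identical* synthetic datasets, and a private vote releases the common one.

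Our contributions are as follows.

1. Section 4 presents TRACT and proves that it is private on every input.
2. Section 5 bounds its error by $18k^2\eta+\alpha$ for i.i.d. data within total variation $\eta$ of a circuit with $S$ gates. The best running time we know from earlier work for this guarantee is exponential in $d$.
3. Section 6 shows that small circuits can be far from every small junction tree and every low-rank model. It also shows that, under a cryptographic assumption, the number of records must grow polynomially with $S$.

## 2 Background

### 2.1 Data, Marginals, and Error

**Data.** Records lie in $\Omega=\Omega_1\times\dots\times\Omega_d$, where $d\ge2$, each $|\Omega_i|\ge2$, and $m=\max_i|\Omega_i|$. When measuring error we identify a dataset with its empirical distribution.

**Marginals.** For a distribution $p$ and a set $r\subseteq[d]$, let $p_r$ be the marginal of $p$ on $\Omega_r=\prod_{i\in r}\Omega_i$. The workload $W$ consists of all nonempty $r$ with $|r|\le k$, where $k\le d$.

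**Definition 1 (Error).** Choose one of two families of events $\mathcal E_r$:

- *total variation version:* all subsets of $\Omega_r$;
- *cell version:* all events that fix the values of some attributes in $r$.

For a signed measure $\nu$ on $\Omega_r$ put $\|\nu\|=\max_{E\in\mathcal E_r}|\nu(E)|$, and define
$$\mathrm{Err}(p,q)=\max_{r\in W}\|p_r-q_r\|.$$

The first version is half the largest $L_1$ error, so it controls the weighted average $L_1$ error used in [1]. In both versions, the following hold for probability distributions.

- **(N1)** $\|p-q\|\le \mathrm{TV}(p,q)\le1$.
- **(N2)** Passing to a sub-marginal does not increase $\|p-q\|$.
- **(N3)** $\|\bigotimes_l p_l-\bigotimes_l q_l\|\le\sum_l\|p_l-q_l\|$.

**Tests.** The *tests* are the constants $0,\pm1$ and the functions $\pm\mathbf 1[x_r\in E]$ with $r\in W$ and $E\in\mathcal E_r$. Let $M$ be their number. Then $\ln M=O(k\log d+m^k)$ in the total variation version, and $\ln M=O(k\log(dm))$ in the cell version.

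### 2.2 Differential Privacy

A mechanism on $\Omega^N$ is $\epsilon$-DP [9] if replacing one record changes the probability of every output event by a factor of at most $e^\epsilon$. Privacy parameters add under adaptive composition.

Suppose each candidate's score changes by at most $\Delta$ when a record is replaced. Then choosing a candidate with probability proportional to $\exp(\epsilon\cdot\text{score}/2\Delta)$ is $\epsilon$-DP. This is the exponential mechanism [10].

### 2.3 Probabilistic Circuits

**Definition 2 (Circuit).** A probabilistic circuit is a rooted directed acyclic graph. Each gate $g$ has a nonempty *scope* $V(g)\subseteq[d]$ and computes a distribution on $\Omega_{V(g)}$.

- An *input gate* holds any distribution on one attribute.
- A *product gate* multiplies two children with disjoint scopes.
- A *sum gate* takes a convex combination of children with the same scope.

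The root has scope $[d]$. We write $\eta_S(P)$ for the least total variation distance from $P$ to a distribution computed with at most $S$ gates. Throughout, $S\ge 2d$.

To sample from a gate, visit one random child of each visited sum gate and both children of each visited product gate. The visited gates form a tree.

A junction tree model whose tables have $t$ entries in total is a circuit with $O(dt)$ gates. So is a mixture of $t$ product distributions. Sizes add under mixing, and summing out hidden attributes does not increase size.

## 3 Prior Work on Efficient Synthetic Data

**Problem 1 (Synthesis for tractable data).** Design a mechanism that is $\epsilon$-DP on all inputs. Given polynomially many i.i.d. records from a distribution $P$ with small $\eta_S(P)$, it should produce synthetic data with small error, in time far below $2^d$.

| Approach | Restriction | Guarantee | Time |
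|---|---|---|---|
| MWEM [6] | none | every marginal | exponential in $d$ |
| Oracle methods [11] | none | every marginal | NP-hard subproblems |
| Ghazi et al. [12] | workload of small treewidth | every query | exponential in treewidth |
| Boedihardjo et al. [13] | none | average over marginals | polynomial |
| AIM [1] | none | a posteriori bounds | set by a model size limit |
| **TRACT** | i.i.d. data near a small circuit | every marginal | quasi-polynomial for fixed $k,m,\alpha$ |

**Restricting the workload.** Ghazi et al. [12] obtain strong error rates when the incidence graph of the workload has small treewidth. For the workload of all 2-way marginals, that treewidth is $d-1$.

**Reweighting a known model.** One can sample candidate records from a reference distribution and reweight them [14, 15]. The number of candidates needed grows exponentially with a Rényi divergence to the reference. That divergence can be linear in $d$, so the difficulty moves to finding the reference.

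**Learning the distribution.** Afzali et al. [16] turn non-private distribution learners into private ones. For circuits, however, no fast non-private learner is known. A circuit with $O(d)$ gates generates labeled examples of a noisy parity, and an accurate fitted circuit reveals the parity [17]. The goal of matching marginals without learning the full model appears, for tree Ising models, in [18, 19].

**Tools we build on.** The following ingredients come from earlier work.

- Lemma 2 is a boosting argument in the style of Trevisan, Tulsiani and Vadhan [20].
- Lemma 3 is the depth reduction of Valiant, Skyum, Berkowitz and Rackoff [21] (see also [22]), stated for distributions.
- Linear programs indexed by root-to-leaf paths of a shallow decomposition were used by Gupta, Talwar and Witmer [23].
- Obtaining privacy from shared randomness, random thresholds and voting is due to [24, 25].

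Our contribution is the linear system of Section 4, together with the proofs that it is sound, feasible for every small circuit, and stable.

## 4 TRACT: A Mechanism for Tractable Data

**Theorem 1.** Fix either version of the error, and let $\alpha,\epsilon\in(0,1]$. There is $N_0=\mathrm{poly}(S,\ln M,1/\alpha)/\epsilon$ such that the following hold for $N\ge N_0$.

1. TRACT is $\epsilon$-DP.
2. It runs in time $\exp\!\big(O(k^4\alpha^{-2}\log(S/\alpha)\,\log M\,\log d)\big)\cdot\mathrm{poly}(N)$.
3. For every distribution $P$, if $D\sim P^N$ and $\hat D$ is the output, then both $\mathbb E\,\mathrm{Err}(\hat D,D)$ and $\mathbb E\,\mathrm{Err}(\hat D,P)$ are at most
$$18k^2\,\eta_S(P)+\alpha .$$

The mechanism does not need to know $\eta_S(P)$. In the cell version, $N_0$ stays polynomial and the time stays quasi-polynomial even when $k$, $1/\alpha$ and $\log m$ are polylogarithmic in $S$.

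We use the parameters below and set $N_0=nJ$.

| Role | Values |
|---|---|
| Accuracy unit and grid | $1/\tau=2\lceil27k^2/\alpha\rceil$, $\ \Gamma=\{\tau,2\tau,\dots,1\}$ |
| Depth, bits per record | $h=\lceil\log_2d\rceil$, $\ B=d\lceil\log_2m\rceil$ |
| Smallest subpopulation | $\pi_0=\tau^2/(4hS^4)$ |
| Tilts | $s=\ln(1+\tau/32)$, $\ \kappa=\tau\pi_0/8$, $\ L=\lceil1024\tau^{-2}(2+\ln(1/\pi_0))\rceil$ |
| Output size | $n_0=\lceil\tau^{-2}\ln(2M/\tau)\rceil$ |
| Entropy range and precision | $\Lambda=dh\ln(dM^L/\tau)+B$, $\ \xi=(\tau/(4Bn_0))^2$ |
| Slack grid | $G=\lceil\Lambda/(\xi\tau)\rceil$, $\ \zeta=\tau/(24dG)$ |
| Batch size | $n=\lceil8(\kappa\zeta)^{-2}\ln(2M^{L+1}/\tau)\rceil$ |
| Number of batches | $J=\lceil12(n_0B+\ln(1/\tau))/(\epsilon\tau)\rceil$ |

**Tilts.** A *tilt* is a function $F=s(f_1+\dots+f_L)$, where the $f_i$ are tests. There are at most $M^L$ tilts. Put $w_F=e^F/(1+e^F)$. For a distribution $p$, define
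$$p^F(x)=\frac{(w_F(x)+\kappa)\,p(x)}{\mathbb E_p[w_F+\kappa]}.$$
The tilt $F=0$ gives $p$ itself.

**Nearly independent groups.** For a distribution $\mu$ and a set $r\in W$ with $|r|\ge2$, the *strength* of $r$ is
$$\mathrm{str}_\mu(r)=\min\|\mu_r-\mu_{r'}\otimes\mu_{r''}\|,$$
where the minimum is over partitions of $r$ into two nonempty sets.

For $C\subseteq[d]$, form the hypergraph on $C$ whose edges are the sets $r\subseteq C$ of strength greater than $\lambda$. Let $\Pi_{\mu,C}(\lambda)$ be its partition into connected components. This partition only becomes finer as $\lambda$ grows. It therefore takes at most $d$ values, each on an interval.

**Derivations.** A derivation builds one record from the top down. Its definition does not involve the data. The initial *position* has depth $0$ and attribute set $[d]$. At a position of depth $t$ with set $C$, the *moves* are as follows.

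- If $C=\{i\}$, a move is a value in $\Omega_i$.
- Otherwise a move is a triple $(F,a,\Pi)$. Here $F$ is a tilt, $a\in\Gamma$ is a *tolerance*, and $\Pi$ is a partition of $C$ into parts of size at most $d/2^{t+1}$. Each part creates a position of depth $t+1$. The partition may have a single part.

A position records the whole sequence of moves and parts that led to it. A *node* is a position together with a move, and it is a *leaf* if $|C|=1$. Non-leaf nodes have depth less than $h$. We add a formal root $o$, whose only part $[d]$ creates the initial position.

A *derivation* chooses one move at every position it creates. Its leaves spell out a record.

**Flows.** A *flow* assigns a number $y(v)\ge0$ to each node. We require $y(o)=1$, and that the values of the moves at each position sum to the value of the parent node.

Let $Q_y$ be the law of the derivation that chooses moves independently, with probabilities proportional to $y$. Node $v$ appears in it with probability $y(v)$. We also write $Q_y$ for the law of the resulting record. Conversely, the appearance probabilities of *any* random derivation form a flow.

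The entropy of the derivation under $Q_y$ is
$$H(y)=\sum_{v\ne o}y(v)\ln\frac{y(\mathrm{parent}(v))}{y(v)} .$$
There are at most $(dM^L/\tau)^{dh}m^d$ derivations, so $0\le H(y)\le\Lambda$.

**The linear system.** Fix a distribution $p$, a slack $\theta\in[0,\tau/(2d)]$ and a budget $b\in\Gamma$. Each node $v$ has a *profile* $\mu^v$ and a tolerance $a_v$:

- a node with move $(F,a,\Pi)$ has $\mu^v=p^F$ and $a_v=a$;
- a leaf has the point mass at its value, and $a_v=0$;
- the root has $\mu^o=p$ and $a_o=b$.

For a node $v$ with set $C$ and move $(F,a,\Pi)$, let $\mathrm{gap}(v)$ be the length of the interval
$$\{\lambda\in[3a,3a+\tau]:\ \Pi_{\mu^v,C}(\lambda)=\Pi\}.$$

A node *resolves* $r$ if its set contains $r$ and either it is a leaf or at least two of its parts meet $r$. If $r$ lies inside one part of $v$, then every derivation containing $v$ has exactly one node below $v$ that resolves $r$. Write $U(v,r)$ for the set of all nodes below $v$ that resolve $r$. Thus $\sum_{u\in U(v,r)}y(u)=y(v)$.

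Finally, let $j_u(r)$ be one less than the number of parts of $u$ that meet $r$, or zero if none do. In every derivation, $\sum_uj_u(r)=|r|-1$.

The polytope $\mathcal K(p,\theta,b)$ consists of the flows satisfying three constraints.

- **(C1)** $y(v)=0$ whenever $\mathrm{gap}(v)<\tau/d-\theta$.
- **(C2)** For every non-leaf $v$, including the root, and every $r\in W$ inside a part of $v$,
$$\Big\|\sum_{u\in U(v,r)}y(u)\,(\mu^u_r-\mu^v_r)\Big\|\le\sum_{u\in U(v,r)}y(u)\,(a_u+a_v+\theta).$$
- **(C3)** For every $r\in W$, $\ \sum_uy(u)\,j_u(r)\,a_u\le(k-1)b$.

Constraint (C2) compares a node directly with the descendants at which $r$ is next divided, and skips the levels in between. A marginal is therefore charged only when it is divided, which happens at most $k-1$ times. This is why the error does not grow with $d$.

**Generating with shared coins.** Encode a record in $B$ bits. Given independent uniform numbers $\omega\in[0,1]^{n_0B}$, the procedure $\mathrm{Gen}(y,\omega)$ draws $n_0$ independent records from $Q_y$, one bit at a time. It sets a bit to $1$ when the corresponding uniform number is below the conditional probability of a $1$.

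> **Algorithm 1: TRACT**
>
> **Input:** a dataset $D$ with $N\ge nJ$ records.
>
> 1. Form disjoint batches $D_1,\dots,D_J$ of $n$ records each, by index.
> 2. Draw $i$ uniformly from $\{0,\dots,G-1\}$ and set $\theta=(12i+6)\zeta$. Draw $\omega$.
> 3. For each $b\in\Gamma$:
>    - **Fit.** For each batch $D_j$, find $y\in\mathcal K(D_j,\theta,b)$ with $H(y)$ within $\xi$ of the maximum.
>    - **Generate.** The batch votes for $\mathrm{Gen}(y,\omega)$, or for a fixed default if its polytope is empty.
>    - **Elect.** Choose $\hat D_b\in\Omega^{n_0}$ with probability proportional to $\exp(\epsilon\tau\cdot\text{votes}/4)$.
> 4. Choose $b$ with probability proportional to $\exp(-\epsilon N\,\mathrm{Err}(\hat D_b,D)/4)$, and return $\hat D_b$.

**Privacy Analysis.** Fix $i$ and $\omega$, which are independent of the data. Replacing a record changes at most one vote in each election. Each of the $1/\tau$ elections is therefore an $(\epsilon\tau/2)$-DP exponential mechanism. The score in Step 4 has sensitivity $1/N$, so that step is $(\epsilon/2)$-DP. Composition proves part 1 of Theorem 1.

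**Running Time.** By (C1), only moves with positive gap carry flow. A position with at least two attributes has at most $dM^L/\tau$ such moves. They can be listed by computing strengths and connected components. So the relevant nodes and constraints number $\exp(O(hL\ln M))$.

The constraints are linear. They have rational coefficients, because $e^s$ is rational and tests are integer-valued. The function $H$ is bounded and concave (Lemma 6). The ellipsoid method [26] therefore performs the Fit step in time polynomial in the size of the system.

The probability under $Q_y$ of any prefix of bits is computed in one bottom-up pass. Each election samples from a mixture of the uniform distribution and at most $J$ point masses. Since $L=O(k^4\alpha^{-2}\log(S/\alpha))$, part 2 follows.

## 5 Error Analysis

This section proves part 3 of Theorem 1. The lemmas are proved in the appendix.

**The Easy Direction: Feasible Flows Are Accurate.** This direction makes no assumption about the data.

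**Lemma 1 (Soundness).** If $y\in\mathcal K(p,\theta,b)$, then $\mathrm{Err}(Q_y,p)\le9k^2b+3k^2\tau$.

**The Hard Direction: Circuits Give Feasible Flows.** We first show that tilts imitate every subpopulation that is not too rare, even one that cannot be recognized efficiently.

**Lemma 2 (Tilts).** Let $w^*:\Omega\to[0,1]$ have mean $\pi=\mathbb E_Pw^*\ge\pi_0$, and let $R=w^*P/\pi$. Then $\mathrm{Err}(P^F,R)\le\tau$ for some tilt $F$.

Next we rewrite the circuit so that scopes halve at every step.

**Lemma 3 (Balancing).** Let $P_0$ be computed by at most $S$ gates. There is a family of distributions, called *contexts*, that contains $P_0$, and a family of at most $S^4$ products of contexts, called *rules*, with the following property. Every context whose scope $V$ has $|V|\ge2$ is a mixture of rules. In each of these rules, the scopes of the factors partition $V$ and have size at most $|V|/2$.

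There are few rules, so the ones a typical record uses are not rare, and Lemma 2 applies to them.

**Lemma 4 (Completeness).** For every $P$ there is $b^*\in\Gamma$ with $b^*\le2\eta_S(P)+4\tau$ and $\mathcal K(P,0,b^*)\ne\emptyset$.

**Stability.** The linear system involves quasi-polynomially many statistics. With polynomially many records, that is too many to privatize by adding noise to each. We use instead the fact that a single derivation has only polynomial entropy.

Call $p$ and $p'$ *close* if $\mathrm{Err}(p^F,p'^F)\le\zeta$ for every tilt $F$.

**Lemma 5 (Perturbation).** If $p$ and $p'$ are close, then $\mathcal K(p,\theta,b)\subseteq\mathcal K(p',\theta+6\zeta,b)$. A batch drawn from $P^n$ is close to $P$ with probability at least $1-\tau$.

**Lemma 6 (Entropy).** Any two flows satisfy
$$H\Big(\frac{y+y'}2\Big)\ge\frac{H(y)+H(y')}2+\frac12\mathrm{TV}(Q_y,Q_{y'})^2 .$$

**Lemma 7 (Shared coins).** $\Pr_\omega[\mathrm{Gen}(y,\omega)\ne\mathrm{Gen}(y',\omega)]\le2Bn_0\,\mathrm{TV}(Q_y,Q_{y'})$.

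**Completing the Proof.** Write $\eta=\eta_S(P)$ and consider the round $b=b^*$. Let $H^*(\theta)$ be the maximum of $H$ on $\mathcal K(P,\theta,b^*)$. By Lemma 4, it is defined on all of $[0,12G\zeta]=[0,\tau/(2d)]$. It is nondecreasing and takes values in $[0,\Lambda]$.

Hence $H^*$ rises by more than $\xi$ on at most $\Lambda/\xi\le\tau G$ of the $G$ windows $[\theta-6\zeta,\theta+6\zeta]$. Except with probability $\tau$, the chosen window is not one of these. Condition on such a window.

Let $y^*$ maximize $H$ on $\mathcal K(P,\theta+6\zeta,b^*)$, and put $D^*=\mathrm{Gen}(y^*,\omega)$. If batch $D_j$ is close to $P$, Lemma 5 gives
$$\mathcal K(P,\theta-6\zeta,b^*)\subseteq\mathcal K(D_j,\theta,b^*)\subseteq\mathcal K(P,\theta+6\zeta,b^*).$$
The batch's flow $y$ thus lies in the right-hand polytope and has $H(y)\ge H(y^*)-2\xi$. By convexity of that polytope and Lemma 6,
$$H(y^*)\ge H\Big(\frac{y+y^*}2\Big)\ge H(y^*)-\xi+\frac12\mathrm{TV}(Q_y,Q_{y^*})^2 .$$
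So $\mathrm{TV}(Q_y,Q_{y^*})\le2\sqrt\xi$. By Lemma 7, the batch votes for $D^*$ except with probability $4Bn_0\sqrt\xi=\tau$.

Allowing for batches that are not close, each vote differs from $D^*$ with probability at most $2\tau$. By Markov's inequality, $D^*$ receives at least $2J/3$ votes except with probability $6\tau$. In that case it loses the election with probability at most $2^{n_0B}e^{-\epsilon\tau J/12}\le\tau$.

Three further events each fail with probability at most $\tau$.

- $\mathrm{Err}(D^*,Q_{y^*})\le\tau$, by Hoeffding's inequality.
- $\mathrm{Err}(D,P)\le\tau$, by Hoeffding's inequality and $N\ge n_0$.
- Step 4 returns a candidate whose error is within $\tau$ of the best. This fails with probability at most $\tau^{-1}e^{-\epsilon N\tau/4}\le\tau$, because $N\ge J$.

The total failure probability is at most $11\tau$. When nothing fails, Lemma 1 gives
$$\mathrm{Err}(\hat D,D)\le9k^2b^*+3k^2\tau+3\tau\le18k^2\eta+42k^2\tau,$$
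and $\mathrm{Err}(\hat D,P)$ is at most $\tau$ larger. Errors never exceed $1$. Both expectations are therefore at most $18k^2\eta+54k^2\tau\le18k^2\eta+\alpha$. ∎

## 6 Scope of the Result

**Circuits go beyond any fixed decomposition.** Call a bipartition of $[d]$ *balanced* if both sides have at least $d/3$ attributes. The *rank* of a distribution across it is the rank of the probability matrix whose rows and columns are indexed by the two sides.

A junction tree model with tables of size at most $\rho$ has rank at most $\rho$ across some balanced bipartition. The same is true of a hidden Markov model with $\rho$ states and of a mixture of $\rho$ products.

**Proposition 1.** There is $c>0$ such that, for infinitely many $d$, some circuit $P$ on $\{0,1\}^d$ with $O(d)$ gates satisfies
$$\mathrm{TV}(P,Q)\ge\tfrac13-(\rho+1)2^{-cd}$$
for every $Q$ that has rank at most $\rho$ across some balanced bipartition.

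*Proof.* Take a cubic bipartite expander on $[d]$, and split its edges into three perfect matchings. Under $P$, choose a matching uniformly. For each of its edges, give both endpoints the same independent fair bit. This takes $O(d)$ gates.

Fix a balanced bipartition. By expansion, some matching has $t=\Omega(d)$ crossing edges. Let $Y,Z\in\{0,1\}^t$ be the bits at their two ends.

Under $Q$, consider the matrix $Q_{YZ}(y,z)/\sqrt{Q_Y(y)Q_Z(z)}$, with $0/0=0$. It has rank at most $\rho$, and its operator norm is at most $1$ by Cauchy–Schwarz. Its trace is therefore at most $\rho$.

Let $E$ be the event that $Y=Z=y$ for some $y$ with $Q_Y(y),Q_Z(y)\le2^{-t/2}$. The trace bound gives $Q(E)\le\rho2^{-t/2}$. At most $2\cdot2^{t/2}$ strings $y$ are excluded, so $P(E)\ge\frac13-2^{-t/2}$. ∎

**The number of records must grow with the circuit.**

**Proposition 2.** Let $\epsilon\le1$ and $N\le n_1\le S/(2d)$. Suppose an $\epsilon$-DP mechanism, given $N$ samples from any circuit $P$ with at most $S$ gates, achieves $\mathbb E\,\mathrm{Err}(\hat D,P)\le\alpha$. Then a $3\epsilon$-DP mechanism, with polynomial overhead in time, achieves expected error $\alpha$ on every dataset of $n_1$ records.

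*Proof.* The empirical distribution of the dataset is a circuit with at most $2dn_1$ gates. Draw $N$ records from it with replacement and run the given mechanism. Accuracy is immediate.

For privacy, let $K$ count the draws of the record that is replaced. Redrawing those $K$ entries from the other records gives a sample that is independent of $K$ and of the replaced record. By group privacy, the output probabilities on neighboring datasets have ratio at most
$$\mathbb Ee^{\epsilon K}/\mathbb Ee^{-\epsilon K}\le\exp(e^\epsilon-1+\epsilon)\le e^{3\epsilon}.\qquad∎$$

Ullman and Vadhan [5] consider any polynomial $n_1(d)$ and a small constant $\alpha$. They turn a private synthesizer for the 2-way marginals of arbitrary binary datasets into a signature forger, with polynomial overhead. Assume their signatures can be made secure against quasi-polynomial time. Then no quasi-polynomial mechanism achieves Theorem 1 with $S^{0.99}\mathrm{poly}(d)$ records, since we could take $S$ to be a large polynomial in $d$ and apply Proposition 2.

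## 7 Discussion and Limitations

The premise behind AIM and its competitors is enough to escape worst-case hardness, given quasi-polynomial time and polynomially many i.i.d. records. It suffices that a small circuit describes the population, even if nobody can find that circuit. Several limitations remain.

***Efficiency.*** We have not achieved polynomial time, and we do not know whether it is possible. For fixed $k$, $m$ and $\alpha$, our unoptimized parameters give $N_0=\tilde O(S^8d^9)/\epsilon$. TRACT is not a practical replacement for AIM.

***The benchmark.*** Theorem 1 measures the fit of a circuit in total variation on whole records. This can be relaxed somewhat. The polytope $\mathcal K(P,\theta,b)$ depends only on the marginals of $P$ of order $k(L+1)$. So $\eta_S(P)$ may be replaced by $\eta_S(P')$ for any $P'$ that shares those marginals. We prove nothing when a circuit fits only the $k$-way marginals.

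***More general workloads.*** We use the locality of marginals to find nearly independent groups of attributes. Extending the result to arbitrary efficiently computable queries is open.

## Appendix A: Error Analysis Proofs

### A.1 The Easy Direction

**Proof of Lemma 1.** Consider only nodes with positive flow. Let $Q^v$ be the law of the record under $Q_y$, given that $v$ appears.

*Profiles nearly factorize.* Let $u$ be a non-leaf node that resolves $r$. Its parts cut $r$ into sets $r_0,\dots,r_j$, where $j=j_u(r)\ge1$. By (C1), $\mathrm{gap}(u)>0$. So its parts are the components of $\mu=\mu^u$ at some threshold $\lambda\le3a_u+\tau$.

Starting from $r$, repeatedly divide any non-singleton piece of strength at most $\lambda$ along its minimizing bipartition. There are at most $k-1$ divisions. Let $\nu$ be the product of the marginals of $\mu$ on the final pieces. By (N3), $\|\mu_r-\nu\|\le(k-1)\lambda$.

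Each final piece is a singleton or an edge of the hypergraph, so it lies within one part. Hence $\nu=\bigotimes_l\nu_{r_l}$. By (N2), $\|\nu_{r_l}-\mu_{r_l}\|\le(k-1)\lambda$ for each $l$. Applying (N3) again,
$$\Big\|\mu_r-\bigotimes_{l=0}^j\mu_{r_l}\Big\|\le(j+2)(k-1)(3a_u+\tau).\tag{1}$$

*Recursion.* For $u$ resolving $r$, put $\phi_u(r)=a_u+\|Q^u_r-\mu^u_r\|$. This is zero at a leaf.

If $r$ lies inside a part of $v$, then $Q^v_r$ is the mixture of the $Q^u_r$ over $u\in U(v,r)$, with weights $y(u)/y(v)$. So (C2) gives
$$\|Q^v_r-\mu^v_r\|\le a_v+\theta+\sum_{u\in U(v,r)}\frac{y(u)}{y(v)}\phi_u(r).\tag{2}$$

The parts of a node are generated independently, so $Q^u_r=\bigotimes_lQ^u_{r_l}$ at a non-leaf $u$. Apply (N3), then (2) to each $r_l$, and then (1). The non-recursive terms total at most
$$a_u+(j+1)(a_u+\theta)+(j+2)(k-1)(3a_u+\tau)\le(j+2)k(3a_u+\tau).$$
Since $j+2\le3j$,
$$\phi_u(r)\le3k\,j_u(r)(3a_u+\tau)+\sum_{l}\sum_{u'\in U(u,r_l)}\frac{y(u')}{y(u)}\phi_{u'}(r_l).$$

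Unroll this recursion, starting from (2) at the root. Each node $u$ with $j_u(r)\ge1$ is counted once, with weight $y(u)$. By (C3),
$$\|(Q_y)_r-p_r\|\le b+\theta+3k\sum_uy(u)j_u(r)(3a_u+\tau)\le b+\tau+3k(k-1)(3b+\tau).$$
This is at most $9k^2b+3k^2\tau$. ∎

### A.2 The Hard Direction

**Proof of Lemma 2.** Put $\gamma=\tau/8$, so that $\gamma/5\le s\le\gamma/4$ and $\kappa\le\gamma\pi$. All expectations are under $P$. Define
$$\Phi(F)=\mathbb E[\ln(1+e^F)-w^*F]\ge0 .$$
Start from the constant $F=-s\lceil\ln(1/\pi)/s\rceil$. It satisfies $\Phi(F)\le\pi(2+\ln(1/\pi))$.

Let $\Delta=\max_f\mathbb E[(w^*-w_F)f]$, with the maximum over tests, and suppose $\Delta>\gamma\pi$. The test $-1$ shows that $\mathbb Ew_F\le\pi+\Delta\le2\Delta/\gamma$.

Replace $F$ by $F+sf$ for a maximizing $f$. Pointwise,
$$\ln(1+e^{F+sf})-\ln(1+e^F)=\ln\big(1+w_F(e^{sf}-1)\big)\le w_F(sf+s^2).$$
So $\Phi$ decreases by at least $s\Delta-s^2\mathbb Ew_F\ge s\Delta/2\ge\gamma^2\pi/10$.

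The process stops within $10\gamma^{-2}(2+\ln(1/\pi))$ steps. Counting the initial constant, $F$ then has at most $L$ terms. We pad it with the zero test to obtain a tilt.

At termination, $|\mathbb E[(w_F+\kappa-w^*)f]|\le2\gamma\pi$ for every test $f$. Apply this to an indicator test and to the constant $1$. The two normalized probabilities differ by at most $4\gamma/(1-2\gamma)\le\tau$. ∎

**Proof of Lemma 3.** We use two kinds of context.

- $[g]$ is the distribution of gate $g$.
- $[g,g']$ is the law of the attributes in $V(g)\setminus V(g')$ when sampling from $g$, given that $g'$ is visited. It is defined when that event has positive probability.

Contexts with empty scope are dropped, which leaves at most $S^2$.

We use the following property of sampling. Given that a gate is visited, the sample below it has that gate's distribution and is independent of everything outside it.

Fix a context with scope $V$ of size $q\ge2$. Call a gate *heavy* if its scope contains more than $q/2$ attributes of $V$. The visited heavy gates form a path. Input gates are not heavy, and sum gates preserve scope, so this path ends at a product gate.

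Thus exactly one visited gate $c$ is a heavy product gate with no heavy child. That property depends only on the gate. So conditioning on the identity of $c$ is the same as conditioning on $c$ being visited. Let $c_1,c_2$ be its children.

*Context $[g]$.* Given $c$, the law is $[g,c]\otimes[c_1]\otimes[c_2]$. All three scopes have size at most $q/2$. The same argument decomposes $[g'']$ for any heavy gate $g''$ with $V(g'')\subseteq V$.

*Context $[g,g']$.* Follow the visited path from the heavy gate $g$ to the non-heavy gate $g'$. Let $e$ be its last heavy gate. It is a product gate. Write $e_1$ for its child on the path and $e_2$ for its other child.

Given that $g'$ is visited, $e$ is the only visited heavy product gate that has a non-heavy child whose scope contains $V(g')$. This property again depends only on the gate. Given that $e$ is visited, the visit to $g'$ is an event about the sample from $e_1$. So the conditional law is
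$$[g,e]\otimes[e_1,g']\otimes[e_2].$$
The first two scopes have size at most $q/2$. If $e_2$ is heavy, decompose $[e_2]$ as in the previous case.

A rule is specified by a context and at most two product gates. There are therefore at most $S^4$ rules. ∎

**Proof of Lemma 4.** Let $P_0$ be a circuit with at most $S$ gates and $\mathrm{TV}(P,P_0)=\eta=\eta_S(P)$.

Sample $X\sim P_0$ using Lemma 3. Generation $0$ consists of the context $P_0$. Every context with at least two attributes independently draws a rule, whose factors join the next generation. Single-attribute contexts draw their values at the end. Scopes in generation $t$ have size at most $d/2^t$.

Let $\mathcal F_t$ be generated by the rules drawn in generations $0,\dots,t$. If rule $\sigma$ is drawn in generation $t$, then given $\mathcal F_t$, the restriction of $X$ to the scope of $\sigma$ has law $\sigma$.

*Step 1: tracking the mismatch.* Put $w(x)=\min\{1,P(x)/P_0(x)\}$, so that $\mathbb E[1-w(X)]=\eta$. Let
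$$Z_t=\mathbb E[1-w(X)\mid\mathcal F_t].$$

For $t<h$, a rule $\sigma$, and $z\in\Gamma\cup\{0\}$, define the event $A(t,\sigma,z)\in\mathcal F_t$. It occurs when $\sigma$ is drawn in generation $t$ and $\tau\lceil Z_t/\tau\rceil=z$.

Call the event *rare* if its probability is below $2\pi_0$. Let $\mathrm{Bad}$ be the union of the rare events. Then
$$\Pr[\mathrm{Bad}]\le hS^4(2/\tau)\cdot2\pi_0=\tau .$$

*Step 2: a tilt for each rule.* Suppose $A=A(t,\sigma,z)$ is not rare and $z\le1/2$. Define
$$w^*(x)=\Pr[A,\,X=x]\,w(x)/P(x),$$
and set it to zero where $P(x)=0$ or $P_0(x)=0$. It lies in $[0,1]$, because $P_0w\le P$. Its mean under $P$ is at least $\Pr[A](1-z)\ge\pi_0$.

The distribution $R\propto w^*P$ satisfies $\Pr[X=x\mid A]\ge(1-z)R(x)$ for all $x$. So $R$ is within total variation $z$ of the law of $X$ given $A$. Set $a=z+\tau$. By Lemma 2 and (N1), there is a tilt $F$ with
$$\|P^F_r-\sigma_r\|\le a\quad\text{for all } r\in W \text{ inside the scope of }\sigma.\tag{3}$$

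For every other event, take $F=0$ and $a=1$. Then (3) holds trivially. In all cases $a\in\Gamma$. Since $1/2\in\Gamma$, the condition $z>1/2$ implies $Z_t>1/2$. So on the event $A$,
$$a\le2Z_t+2\tau+\mathbf 1[\mathrm{Bad}].\tag{4}$$

*Step 3: a random derivation.* We maintain the invariant that the set $C$ of each depth-$t$ position lies in the scope of a context of generation $t$.

If $C=\{i\}$, play $X_i$. Otherwise let $\sigma$ be the rule drawn by that context, and take $(F,a)$ from Step 2. At most $d$ partitions $\Pi_{P^F,C}(\lambda)$ occur for $\lambda\in[3a,3a+\tau]$. So one of them occupies an interval of length at least $\tau/d$. Let $\Pi$ be the first such partition, and play $(F,a,\Pi)$.

Suppose $r\subseteq C$ meets two factors of $\sigma$. Then $\sigma_r$ is a product across some bipartition of $r$. By (3) and (N3), $r$ has strength at most $3a$, so it is not an edge.

Each part of $\Pi$ therefore lies in one factor of $\sigma$. The move is legal and the invariant is preserved. Let $y$ be the flow of this random derivation. It satisfies (C1) with $\theta=0$.

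*Step 4: constraint (C2).* Let $b^*$ be the least element of $\Gamma$ that is at least $\min\{1,2\eta+3\tau\}$. Then $\eta\le b^*\le2\eta+4\tau$.

For every node $v$, every $r\in W$ inside its set, and every $E\in\mathcal E_r$, we claim that
$$\big|\Pr[v\text{ appears},\,X_r\in E]-y(v)\mu^v_r(E)\big|\le y(v)\,a_v.\tag{5}$$

For a leaf, the left side is zero. For the root, the claim follows from $\eta\le b^*$. For any other node, of depth $t$, its appearance is $\mathcal F_t$-measurable, and the claim follows from (3).

If $r$ lies inside a part of $v$, the events "$u$ appears", for $u\in U(v,r)$, partition the event "$v$ appears". Sum (5) over these $u$ and compare with (5) for $v$. This gives (C2) with $\theta=0$.

*Step 5: constraint (C3).* Fix $r\in W$. Let $I_t$ be the sum of $j_u(r)$ over the depth-$t$ nodes of the derivation. It is $\mathcal F_t$-measurable, and $\sum_tI_t=|r|-1$. Therefore
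$$\sum_t\mathbb E[I_tZ_t]=\sum_t\mathbb E[I_t(1-w(X))]=(|r|-1)\eta .$$
By (4) and $a_u\le1$,
$$\sum_uy(u)j_u(r)a_u\le(k-1)\min\{1,2\eta+3\tau\}\le(k-1)b^*.\qquad∎$$

### A.3 Stability

**Proof of Lemma 5.** Passing from $p$ to $p'$ changes each profile by at most $\zeta$ on every $r\in W$. The left side of (C2) thus changes by at most $2\zeta\,y(v)$. Constraint (C3) does not involve the data.

By (N3), each strength changes by at most $3\zeta$. So the edge set for $p'$ at threshold $\lambda$ lies between the edge sets for $p$ at thresholds $\lambda\pm3\zeta$. If those two have the same components, it has them too. Hence each gap shrinks by at most $6\zeta$, which proves the inclusion.

For the second claim, consider the functions $(w_F+\kappa)f$, where $f$ is an indicator test or the constant $1$. There are at most $M^{L+1}$ of them, and they take values in $[0,2]$.

By Hoeffding's inequality, all their empirical means are within $\kappa\zeta/2$ of their true means, except with probability
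$$2M^{L+1}e^{-n\kappa^2\zeta^2/8}\le\tau .$$
Each tilted probability is a ratio of two such means. The ratio lies in $[0,1]$ and its denominator is at least $\kappa$, so it changes by at most $\zeta$. ∎

**Proof of Lemma 6.** Let $\mathrm{Ent}$ denote Shannon entropy. Let $Q$ be any distribution on derivations, with flow $z$.

The quantity $-\ln Q_z$ of a derivation is the sum of $\ln(z(\mathrm{parent}(v))/z(v))$ over its nodes. Its expectation under $Q$ is therefore $H(z)$. By Gibbs' inequality, $\mathrm{Ent}(Q)\le H(z)$.

Apply this to $\bar Q=(Q_y+Q_{y'})/2$, whose flow is $(y+y')/2$. We have
$$\mathrm{Ent}(\bar Q)=\frac{H(y)+H(y')}2+\frac{\mathrm{KL}(Q_y\|\bar Q)+\mathrm{KL}(Q_{y'}\|\bar Q)}2 .$$
By Pinsker's inequality, each divergence is at least $\frac12\mathrm{TV}(Q_y,Q_{y'})^2$. Passing from derivations to records can only reduce total variation. ∎

**Proof of Lemma 7.** Write $Q$ and $Q'$ for the two laws of a record. The probability that two coupled records first differ at bit $i$ is at most
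$$\sum_{x_{<i}}Q(x_{<i})\,\big|Q(1\mid x_{<i})-Q'(1\mid x_{<i})\big| ,$$
where conditionals on null prefixes are defined arbitrarily.

This sum is the total variation distance between $Q_{\le i}$ and a hybrid law. The hybrid draws the prefix from $Q$ and bit $i$ from $Q'$. By the triangle inequality through $Q'_{\le i}$, the distance is at most
$$\mathrm{TV}(Q_{\le i},Q'_{\le i})+\mathrm{TV}(Q'_{<i},Q_{<i})\le2\,\mathrm{TV}(Q,Q').$$
Summing over the $B$ bits of each of the $n_0$ records proves the lemma. ∎
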